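\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{A Short Proof of the Capacity of $T$-Private Information Retrieval\\ with Private Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $T$-private information retrieval with private side information (TPIR-PSI), each of $N$ databases stores the same $K$ independent messages. A user who holds $M<K$ of them wants one more, and no $T\le N$ databases together may learn anything about the pair formed by the desired index and the set of held indices. Chen, Wang and Jafar proved that the capacity is $\left(1+T/N+\cdots+(T/N)^{K-M-1}\right)^{-1}$, relying on the layered scheme of Sun and Jafar. We give a short, self-contained proof for all these parameters. The new part is a closed-form scheme for $T<N$. The messages are superposed on the grid $[N]^K$, and polynomial interpolation along one axis removes all interference at once. The download cost is the size of the grid minus the size of a box. The converse is the standard one. We also include a short proof of the symmetric version of the theorem.
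\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{CKGS} lets a user fetch one of $K$ messages from $N$ replicated databases while hiding which message it is. Its capacity is the largest number of desired bits that can be obtained per downloaded bit when the messages are long. Write $\Psi(r,J)=(1+r+\cdots+r^{J-1})^{-1}$. Sun and Jafar found the capacity to be $\Psi(1/N,K)$ without collusion \cite{SJ-PIR}, and $\Psi(T/N,K)$ when any $T$ databases may collude (TPIR) \cite{SJ-TPIR}. Kadhe et al.\ \cite{Kadhe} gave the user $M$ messages as side information, asked that their indices be hidden as well, and solved the case $N=1$. Chen, Wang and Jafar \cite{CWJ} then proved that the general problem, TPIR-PSI, has capacity $\Psi(T/N,K-M)$.

The hard half of this theorem is achievability. The proof in \cite{CWJ} takes the TPIR scheme of \cite{SJ-TPIR} as given and compresses its answers with a maximum distance separable (MDS) code. That scheme is built in $K$ layers by repeated symmetrization over databases and messages. Its answer symbols are sorted into types according to the messages they involve, the multiplicity of each type is found from a recursion, and consecutive layers are tied together by MDS codes whose lengths depend on the layer.

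Later TPIR schemes reduce the message length or the field size \cite{ZX,XZ,XZZ}, or allow coded storage and faulty databases \cite{SZ}, but they keep the bookkeeping by types. The closest to ours is that of D'Oliveira and El Rouayheb \cite{DE}. They cancel interference with an $(N,T)$ MDS code, as we do, and pass from two messages to $K$ by a lifting procedure that symmetrizes the queries and absorbs leftover queries through shifted repetitions. Simpler schemes are known without collusion. For $T=1$ and $M=0$, Tian, Sun and Chen \cite{TSC} send each database one random point of a grid. For $T=1$ and $N\ge M+1$, Erhili and Heidarzadeh \cite{EH} achieve capacity without MDS codes.

Our contribution is a scheme with no layers, types or recursion that works for all $T<N$ and $M<K$. (The case $T=N$ is immediate.) We borrow the grid and its partition by coordinate sums from \cite{TSC}, random invertible precoding and MDS-coded interference from \cite{SJ-TPIR}, and the idea of downloading parity checks from \cite{Kadhe,CWJ}. What is new, to our knowledge, is the layout. We use the whole grid at once, place message $k$ on the slab $x_k>T$, and make each undesired message a polynomial of degree less than $T$ along the axis of the desired message. Every line in that direction has $T$ points free of the desired message, which gives correctness. It also has exactly $T$ points visible to any $T$ databases, which gives privacy.

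Section \ref{sec:problem} fixes the model and Section \ref{sec:results} states the two theorems of \cite{CWJ}. The main one is proved in Section \ref{sec:T1}. Section \ref{sec:T2} treats the symmetric version, and Section \ref{sec:conclusion} concludes.

{\it Notation:} Random variables are bold, and $[z]=\{1,\ldots,z\}$. A set used as a subscript denotes a tuple, as in $\bm W_S=(\bm W_k)_{k\in S}$. The rows of a matrix $G$ indexed by $\cI$ form the matrix $G[\cI,:]$. Throughout, $r=T/N$, $0^0=1$, and $\F$ is the field with $q=2^m$ elements.

\section{Problem Statements}\label{sec:problem}
\subsection{TPIR-PSI}
We use the model of \cite{CWJ}, with $1\le T\le N$ and $0\le M<K$. Every database stores the independent, uniform $L$-bit messages $\bm W_1,\ldots,\bm W_K$. Independently of them, $(\bm\Theta,\bm S)$ is uniform over the pairs $(\theta,S)$ with $S\subset[K]$, $|S|=M$ and $\theta\in[K]\setminus S$. The user holds $\bm W_{\bm S}$ and wants $\bm W_{\bm\Theta}$.

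The user sends queries $\bm Q=(\bm Q_1,\ldots,\bm Q_N)$, one to each database. They may depend on the side information but not on the other messages: given $(\bm\Theta,\bm S)=(\theta,S)$,
\begin{equation}\label{eq:indep}
\bm W_{[K]\setminus S}\ \text{ is independent of }\ (\bm Q,\bm W_S).
\end{equation}
The answers are $\bm A=(\bm A_1,\ldots,\bm A_N)$, where $\bm A_n$ is a function of $(\bm Q_n,\bm W_{[K]})$. A scheme is \emph{feasible} if it meets two conditions.
\begin{description}
\item[Correctness.] $\bm W_{\bm\Theta}$ can be decoded from $(\bm A,\bm Q,\bm W_{\bm S},\bm\Theta,\bm S)$ with error probability tending to $0$ as $L\to\infty$.
\item[User privacy.] For each $\cT\subseteq[N]$ of size $T$, the view $(\bm Q_\cT,\bm A_\cT,\bm W_{[K]})$ is independent of $(\bm\Theta,\bm S)$.
\end{description}
Let $D$ be the expected total number of answer bits. As usual, answers are prefix-free given the query,\footnote{This loses nothing. Prefixing each answer with its length adds $O(\log(D+2))$ bits in expectation and does not change the rate.} so that $D\ge H(\bm A\mid\bm Q)$. The rate is $\lim_{L\to\infty}L/D$. The capacity is the supremum of the rates of feasible schemes, and is $0$ if there are none.

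\subsection{STPIR-PSI}
In the symmetric problem the answers may also depend on a random variable $\bm U$ shared by the databases. It is independent of $(\bm\Theta,\bm S,\bm W_{[K]},\bm Q)$, satisfies $H(\bm U)\le\rho L+o(L)$, and is added to the view in the user privacy condition. There is one further requirement.
\begin{description}
\item[Database privacy.] Given $(\bm\Theta,\bm S)=(\theta,S)$, the tuple $\bm W_{[K]\setminus(S\cup\{\theta\})}$ is independent of $(\bm Q,\bm A,\bm W_S)$.
\end{description}

\section{Main Results}\label{sec:results}
\begin{theorem}[Chen, Wang and Jafar \cite{CWJ}]\label{thm:1}
For $1\le T\le N$ and $0\le M<K$, the capacity of TPIR-PSI is
\[
\left(1+\frac TN+\cdots+\left(\frac TN\right)^{K-M-1}\right)^{-1}.
\]
\end{theorem}

We note three features of the proof given here.
\begin{enumerate}
\item It uses no earlier PIR result. Taking $M=0$ therefore also reproves the TPIR capacity of \cite{SJ-TPIR}.
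\item As in \cite{CWJ}, the scheme is linear, has zero error and fixed answer lengths, and needs the side information only for decoding. For $T<N$ it splits a message into $(N-T)N^{K-1}$ symbols, compared with $N^K$ in \cite{CWJ}. We do not try to minimize this number or the field size.
\item The grid makes the earlier bookkeeping unnecessary. The number of points that lie in $j$ given slabs and in no others is $(N-T)^jT^{K-j}$. Up to a common factor, these are the multiplicities that the layered scheme obtains by recursion. Our proof never uses them.
\end{enumerate}

The symmetric theorem is included for completeness.

\begin{theorem}[Chen, Wang and Jafar \cite{CWJ}]\label{thm:2}
Let $1\le T\le N$, $K\ge2$ and $0\le M<K$. The capacity of STPIR-PSI is $1$ if $M=K-1$. It is $1-T/N$ if $M<K-1$, $T<N$ and $\rho\ge T/(N-T)$. In all other cases it is $0$.
\end{theorem}

\section{Proof of Theorem \ref{thm:1}}\label{sec:T1}
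\subsection{Achievability}
We begin with an illustration, on which the general proof does not depend.

\subsubsection{Example with $(K,M,N,T)=(3,1,3,2)$}
Let $\theta=1$ and $S=\{3\}$, and let each message have nine symbols. Write $a_i,b_i,c_i$ for random linear combinations of the symbols of $\bm W_1,\bm W_2,\bm W_3$, respectively. A point $x\in[3]^3$ belongs to database $x_1+x_2+x_3$ modulo $3$, and it involves message $k$ exactly when $x_k=3$. Neither rule depends on $\theta$. Each row below is a line in the direction of the first axis.
\[
\begin{array}{|c|c|c|c|}\hline
(x_2,x_3)&\text{DB}_1&\text{DB}_2&\text{DB}_3\\\hline
(1,1)&0&a_1&0\\
(1,2)&0&0&a_2\\
(2,1)&0&0&a_3\\
(2,2)&a_4&0&0\\
(1,3)&a_5+c_1&c_2&c_3\\
(2,3)&c_4&a_6+c_5&c_6\\
(3,1)&a_7+b_1&b_2&b_3\\
(3,2)&b_4&a_8+b_5&b_6\\
(3,3)&b_7+c_7&b_8+c_8&a_9+b_9+c_9\\\hline
\end{array}
\]
The nine $a_i$ are linearly independent. The three $b_i$ in a row are values of a polynomial of degree at most one, and so are the three $c_i$. In every row, the two entries without an $a_i$ therefore determine the interference in the third. Any two databases see six independent combinations of each message. Only five entries in each column involve $\bm W_1$ or $\bm W_2$, so five parity checks per database reveal the whole table to the user. The rate is $9/15=(1+2/3)^{-1}$.

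\subsubsection{Arbitrary $(K,M,N,T)$}
If $T=N$, use the scheme of \cite{Kadhe}. Regard each message as one symbol of $\F$, fix distinct $\alpha_1,\ldots,\alpha_K\in\F$, and have one database send $\sum_k\alpha_k^j\bm W_k$ for $0\le j<K-M$. No query is needed. The user subtracts the known messages and solves a Vandermonde system for the others, so the rate is $1/(K-M)$. From now on let $T<N$.

\paragraph{The grid.}
Let $\cX=[N]^K$. Assign to database $n$ the set $\cX_n$, and to message $k$ the slab $\cB_k$, where
\[
\cX_n=\{x\in\cX: x_1+\cdots+x_K\equiv n \ (\mathrm{mod}\ N)\},\qquad
\cB_k=\{x\in\cX:x_k>T\}.
\]
A \emph{$\theta$-line} consists of $N$ points that differ only in coordinate $\theta$. It meets each $\cX_n$ exactly once. It has exactly $T$ points outside $\cB_\theta$. For $k\ne\theta$, it lies either entirely inside or entirely outside $\cB_k$.

Put $\ell=|\cB_k|=(1-r)N^K$. Regard each message as a column vector in $\F^\ell$, taking $m=\lceil L/\ell\rceil$ and padding with zeros. For large $L$ we can fix distinct labels $\alpha_x\in\F$, $x\in\cX$. We need two linear maps, which we identify with their matrices.
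\begin{itemize}
\item $E_k:\F^\ell\to\F^{\cX}$ writes $\ell$ symbols on $\cB_k$ in a fixed order, and zeros elsewhere.
\item $P_\theta:\F^{\cX}\to\F^{\cX}$ interpolates along $\theta$-lines. On each such line, take the polynomial $p$ of degree less than $T$ with $p(\alpha_x)=f(x)$ at the $T$ points outside $\cB_\theta$, and set $(P_\theta f)(x)=p(\alpha_x)$ at all $N$ points.
\end{itemize}
By uniqueness of interpolation,
\begin{equation}\label{eq:proj}
P_\theta^2=P_\theta,\qquad P_\theta E_\theta=0.
\end{equation}

\paragraph{Scheme description.}
The user privately draws invertible $\ell\times\ell$ matrices $\bm R_1,\ldots,\bm R_K$, uniformly and independently of each other and of everything else. To retrieve $\bm W_\theta$, the user sets
\begin{equation}\label{eq:scheme}
\bm G_\theta=E_\theta\bm R_\theta,\qquad \bm G_k=P_\theta E_k\bm R_k\quad(k\ne\theta),
\end{equation}
and sends $\bm Q_n=(\bm G_k[\cX_n,:])_{k\in[K]}$ to database $n$. For every $k$ the rows of $\bm G_k$ outside $\cB_k$ are zero. For $k\ne\theta$ this is because the complement of $\cB_k$ is a union of $\theta$-lines.

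From its query, database $n$ computes the entries on $\cX_n$ of the array $\bm Y=\sum_k\bm G_k\bm W_k$. It returns
\begin{equation}\label{eq:answer}
\bm A_n=\Big(\sum_{x\in\cX_n}\alpha_x^j\,\bm Y(x)\Big)_{0\le j<d_n},
\qquad\text{where}\quad d_n=\Big|\cX_n\cap\bigcup_{k\notin S}\cB_k\Big|.
\end{equation}
Permuting coordinates preserves $\cX_n$. Hence $d_n$ is the same for all $S$ of size $M$, and the database does not need to know $S$.

\paragraph{Correctness.}
Outside $\bigcup_{k\notin S}\cB_k$, only the side information contributes to $\bm Y$, so the user knows $\bm Y$ there. Thus \eqref{eq:answer} is an invertible Vandermonde system in the remaining $d_n$ entries on $\cX_n$, and the user obtains all of $\bm Y$. By \eqref{eq:proj} and \eqref{eq:scheme},
\[
\bm Y-P_\theta\bm Y=\bm G_\theta\bm W_\theta .
\]
This determines $\bm W_\theta$, since $\bm G_\theta$ is injective.

\paragraph{Privacy.}
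Fix a set $\cT$ of $T$ databases and let $\cI_k=\cB_k\cap\bigcup_{n\in\cT}\cX_n$. These sets do not depend on $(\theta,S)$. Apart from rows that are always zero, $\bm Q_\cT$ consists of the matrices $\bm G_k[\cI_k,:]=F_k\bm R_k$, where $F_\theta=E_\theta[\cI_\theta,:]$ and $F_k=(P_\theta E_k)[\cI_k,:]$ for $k\neq\theta$.

Every $F_k$ has full row rank. The rows of $F_\theta$ are distinct unit vectors. For $k\ne\theta$, the slab $\cB_k$ is a disjoint union of $\theta$-lines, each with exactly $T$ points in $\cI_k$. Given arbitrary values on $\cI_k$, interpolate them on each of these lines by a polynomial of degree less than $T$, and put zeros outside $\cB_k$. The resulting array has the form $E_kw$ and is fixed by $P_\theta$. So $F_kw$ takes the given values, and $F_k$ is onto.

Now append rows to $F_k$ to make it invertible. Its product with $\bm R_k$ is then again a uniform invertible matrix, so $F_k\bm R_k$ is distributed as the first $|\cI_k|$ rows of $\bm R_k$. These $K$ matrices are independent of each other and of the messages. Hence the law of $(\bm Q_\cT,\bm W_{[K]})$ is the same for all $(\theta,S)$. As $\bm A_\cT$ is a fixed function of this pair, user privacy holds.

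\paragraph{Rate calculation.}
The complement of $\bigcup_{k\notin S}\cB_k$ is a box with $T^{K-M}N^M=r^{K-M}N^K$ points. The download per desired symbol is therefore
\[
\frac{d_1+\cdots+d_N}{\ell}=\frac{(1-r^{K-M})N^K}{(1-r)N^K}=1+r+\cdots+r^{K-M-1},
\]
as required.

\subsection{Converse}\label{sec:converse}
This is the argument of \cite{SJ-TPIR,CWJ} in compact form. Take any feasible scheme and fix $S$. Let $H_\theta$ denote entropy conditioned on $(\bm\Theta,\bm S)=(\theta,S)$, and define
\[
h_\theta(V)=H_\theta(\bm A\mid\bm Q,\bm W_V),\qquad S\subseteq V\subseteq[K].
\]

\begin{lemma}\label{lem}
For all $\theta,\theta'\in[K]\setminus S$ and $S\subseteq V\subseteq[K]$,
\begin{align}
h_\theta(V)&=L+h_\theta(V\cup\{\theta\})-o(L)\qquad\text{if }\theta\notin V,\label{eq:decode}\\
h_\theta(V)&\ge r\,h_{\theta'}(V).\label{eq:switch}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:indep}, $\bm W_{[K]\setminus V}$ is independent of $(\bm Q,\bm W_V)$. For $\theta\notin V$, the symmetry of mutual information thus gives
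\[
h_\theta(V)-h_\theta(V\cup\{\theta\})=L-H_\theta(\bm W_\theta\mid\bm A,\bm Q,\bm W_V).
\]
The last term is $o(L)$ by Fano's inequality, since $(\theta,S)$ has a fixed positive probability. This proves \eqref{eq:decode}. Next, for any $\cT$ of size $T$,
\begin{align*}
h_\theta(V)\ge H_\theta(\bm A_\cT\mid\bm Q,\bm W_V)
&=H_\theta(\bm A_\cT\mid\bm Q_\cT,\bm W_V)\\
&=H_{\theta'}(\bm A_\cT\mid\bm Q_\cT,\bm W_V)
\ge\sum_{n\in\cT}H_{\theta'}(\bm A_n\mid\bm A_{[n-1]},\bm Q,\bm W_V).
\end{align*}
The first equality holds because $\bm A_\cT$ is a function of $(\bm Q_\cT,\bm W_V)$ and of $\bm W_{[K]\setminus V}$, and the latter is independent of $(\bm Q,\bm W_V)$. The second is user privacy. The last step is the chain rule followed by extra conditioning. Now average over $\cT$. Each $n$ lies in a fraction $r$ of the sets, and the terms for all $n\in[N]$ add up to $h_{\theta'}(V)$. This proves \eqref{eq:switch}.
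\end{proof}

For distinct $\theta,\theta'\notin V$, the lemma gives
\begin{equation}\label{eq:step}
h_\theta(V)\ge L+r\,h_{\theta'}(V\cup\{\theta\})-o(L).
\end{equation}
Start from $V=S$ and any $\theta\notin S$. Apply \eqref{eq:step} a total of $K-M-1$ times, and then \eqref{eq:decode} once, to get
\[
h_\theta(S)\ge(1+r+\cdots+r^{K-M-1})L-o(L).
\]
Finally, $D\ge H(\bm A\mid\bm Q,\bm W_{\bm S},\bm\Theta,\bm S)$, which is the average of $h_\theta(S)$ over all pairs $(\theta,S)$. So $D$ obeys the same bound, and Theorem \ref{thm:1} is proved.\qed

\section{Proof of Theorem \ref{thm:2}}\label{sec:T2}
\subsection{Achievability}
If $M=K-1$, one database sends the sum of all messages, and the rate is $1$. For $M<K-1$ and $T<N$ we recall the secret sharing scheme of \cite{SJ-SPIR,WS}.

Let each message have $N-T$ symbols, and stack the messages into a vector $\bm W\in\F^{K(N-T)}$. Put $e_1=\cdots=e_T=0$, and let $e_{T+1},\ldots,e_N$ be the unit vectors that select the symbols of $\bm W_\theta$. Fix distinct $\alpha_1,\ldots,\alpha_N\in\F$. The user draws a uniform polynomial $\bm z$ of degree less than $T$ with coefficients in $\F^{K(N-T)}$. The databases share a uniform polynomial $\bm U$ of degree less than $T$ over $\F$. Set
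\[
\bm Q_n=e_n+\bm z(\alpha_n),\qquad
\bm A_n=\langle\bm Q_n,\bm W\rangle+\bm U(\alpha_n)=\langle e_n,\bm W\rangle+\bm p(\alpha_n),
\]
where $\bm p=\langle\bm z,\bm W\rangle+\bm U$.

For every $(\theta,S)$, any $T$ queries are jointly uniform and independent of $(\bm W,\bm U)$, which gives user privacy. The first $T$ answers determine $\bm p$, and the others then determine $\bm W_\theta$. The polynomial $\bm p$ is independent of $(\bm z,\bm W)$, and $(\bm Q,\bm A)$ is a function of $(\bm z,\bm p,\bm W_\theta)$, which gives database privacy. The rate is $1-T/N$, and the scheme uses $T$ shared symbols per $N-T$ desired symbols.

\subsection{Converse}
Lemma \ref{lem} still holds: in the proof of \eqref{eq:switch}, replace $\bm W_{[K]\setminus V}$ by $(\bm W_{[K]\setminus V},\bm U)$. As before, $D$ is at least the average of $h_\theta(S)$. By \eqref{eq:decode} the rate is at most $1$, which settles the case $M=K-1$.

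Let $M<K-1$ and fix $S$. Database privacy gives
\begin{equation}\label{eq:db}
h_\theta(V)=h_\theta(S)\qquad\text{whenever } S\subseteq V\subseteq[K]\setminus\{\theta\}.
\end{equation}
Choose $\theta\notin S$ to minimize $h_\theta(S)$, call the minimum $h$, and take $\theta'\notin S\cup\{\theta\}$. By \eqref{eq:step} and \eqref{eq:db},
\[
h\ge L+r\,h_{\theta'}(S)-o(L)\ge L+rh-o(L).
\]
For $T=N$ this is impossible, so no scheme is feasible. For $T<N$ it gives $h\ge L/(1-r)-o(L)$ for every $S$, so the rate is at most $1-r$. Moreover, $\bm A$ is a function of $(\bm Q,\bm W_{[K]},\bm U)$. Using \eqref{eq:decode} and \eqref{eq:db} with $V=[K]\setminus\{\theta\}$, we obtain
\[
H(\bm U)\ge h_\theta([K])=h-L+o(L)\ge\frac{T}{N-T}\,L-o(L).
\]
Hence no scheme is feasible when $\rho<T/(N-T)$.\qed

\section{Conclusion}\label{sec:conclusion}
For $T<N$, the capacity of TPIR-PSI is achieved by the queries \eqref{eq:scheme} and the answers \eqref{eq:answer}. Checking this takes one projection identity, one rank computation and the size of a box, in place of the layered construction on which the original proof rests. We have not examined whether the same layout simplifies the known schemes for coded storage or for unresponsive databases.

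\end{document}
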